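# Conjugate Gradient Methods For FIR Least Squares Estimations With Arbitrary Input Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ng and Chan identify a finite impulse response (FIR) system of order $n$ from $M$ samples by the conjugate gradient method with a circulant preconditioner. Their analysis needs a positive spectral density and more than $n^3$ samples. We ask what the method does when nothing is assumed about the spectrum of the input. Let $M\ge 2n$, let the output be the windowed data matrix applied to a fixed filter, and measure the error by the expected excess squared residual. For the correlation, pre-windowed and post-windowed methods, we prove that $O(M^{1/3})$ iterations reduce the error by any fixed factor, uniformly over all stationary inputs of finite variance. White output noise is allowed if the input satisfies a small ball condition, as every zero-mean Gaussian input does. For $n$ a power of two and $M\ge 8n$, the order $\min(n,M^{1/3})$ is attained by a complex non-Gaussian input. For the covariance method, order $n$ iterations can be needed even with complex Gaussian input. We also construct an autoregressive preconditioner which replaces $O(M^{1/3})$ by $O(\sqrt{M/n})$ under the same hypotheses, for a total cost of $O(M\log n)$. It solves every system obtained by Bartlett windowing of a nonzero positive semidefinite Toeplitz matrix in $O(n\log n)$ operations per digit, with an absolute constant. All counts refer to exact arithmetic.

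**Key Words.** Least squares estimation, Toeplitz matrix, circulant preconditioner, autoregressive preconditioner, conjugate gradient method, spectral leakage, windowing methods, FIR system identification.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05, 62M15

## 1 Introduction

### 1.1 Background

In FIR system identification, one observes samples $x_0,\dots,x_{M-1}$ of a zero-mean stationary input, real or complex, together with an output vector $y$. The $n$ filter coefficients are estimated by solving
$$\min_b\|Tb-y\|_2. \tag{1}$$
Here $T$ is a rectangular Toeplitz matrix formed from the input by one of four windowing methods: correlation, covariance, pre-windowed or post-windowed.

Ng and Chan [15] proposed to solve the normal equations of (1) by the preconditioned conjugate gradient (PCG) method. Their preconditioner is T. Chan's circulant approximation [7] of the sample autocovariance matrix. They assume that the spectral density is positive and in the Wiener class, and that the sample autocovariances have variance $O(1/M)$. For $M$ of order $n^{3+\nu}$, $\nu>0$, they show that the preconditioned spectrum is clustered with high probability for all four windows. The total cost is then $O(M\log n)$.

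The hypothesis on the spectrum excludes band-limited signals, sinusoids, periodic signals and long memory. It also concerns an object that is unknown in the intended application. We therefore ask:

*How many iterations does the method need if nothing is assumed about the spectrum of the input? Can the cost $O(M\log n)$ still be achieved?*

### 1.2 Iterative Methods For Ill-Conditioned Toeplitz Systems

Toeplitz systems whose generating function has finitely many zeros of even order can be treated by band preconditioners [4], circulants built from high order kernels [6], or recursive use of the Gohberg–Semencul formula [16]. See [5] for a survey of the earlier work. Chen, Hurvich and Lu [8] analyze T. Chan's preconditioner for long memory spectra. These results concern a fixed generating function with prescribed singularities, and their constants depend on it.

For sampled data, the extension of [15] in [14] retains the positivity assumption. Onatski and Kargin [17] show that when $M/n$ is bounded, the smallest eigenvalue of the scaled normal matrix tends to zero even for Gaussian white noise. Superfast direct solvers [1] apply to all positive definite Toeplitz matrices, at a cost of $O(n\log^2n)$. We know of no earlier iteration bound for the method of [15], other than the trivial bound $n$, that is uniform over all spectra.

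Several ideas used below are known. Lag windows are used to improve conditioning in speech coding [11]. Spielman and Woo [19], building on [2], observed that a trace bound gives a cube root iteration count. Our new preconditioner combines Kolmogorov's spectral factorization [18], the Gohberg–Semencul formula [9], and the approximation of a smoothed weight by a comparable polynomial, as in Mastroianni and Totik [12].

### 1.3 Outline

The answer comes from the bias of the sample autocovariances, that is, from spectral leakage. In [15] this bias is an error term to be made small. We show that for every spectrum it keeps the mean normal matrix above a constant times $n/M$ times the mean preconditioner. The covariance method is unbiased and has no such protection.

For the output model (9) below, a fixed reduction of the mean square error, and $M\ge2n$, the worst case iteration counts are as follows.

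| Windowing method | Circulant preconditioner | Autoregressive preconditioner |
|---|---|---|
| Correlation, pre-windowed, post-windowed | $\Theta(\min(n,M^{1/3}))$ | $O(\sqrt{M/n})$ |
| Covariance | $\Theta(n)$ | $\Theta(n)$ |

With output noise, the upper bounds in the first row need the small ball condition (B) of §3.2. The lower bounds use complex inputs without noise, and the one in the first row is proved for $n$ a power of two and $M\ge8n$. Thus additional data slow the circulant method down in the worst case, and its advantage disappears when $M$ reaches order $n^3$.

In §2 we treat known statistics and construct the new preconditioner. In §3 we prove the upper bounds for sampled data. The lower bounds are in §4, and §5 contains concluding remarks.

## 2 Results For Arbitrary Known Statistics

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. For Hermitian matrices these refer to the positive semidefinite order. A function $f$ on the circle is identified with the measure $f\,d\theta/2\pi$, and $|\theta|$ is the distance from $\theta$ to $2\pi\mathbb Z$. A vector $v\in\mathbb C^n$ is identified with the polynomial $v(z)=\sum_{j=0}^{n-1}v_jz^j$.

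For a nonzero finite positive measure $\mu$, define the Toeplitz matrix $A_n[\mu]$ by
$$v^*A_n[\mu]v=\int|v(e^{i\theta})|^2d\mu(\theta).$$
Every nonzero positive semidefinite Toeplitz matrix has this form. Let
$$F_N(\theta)=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)e^{ik\theta},\qquad P_N(\theta)=\sum_ke^{-|k|/N}e^{ik\theta}$$
be the Fejér and Poisson kernels.

T. Chan's preconditioner $C_n[\mu]$ is the orthogonal projection of $A_n[\mu]$ onto the circulants. It is the average of the conjugates of $A_n[\mu]$ by the cyclic shifts, and its eigenvalues are $(F_n*\mu)(2\pi j/n)$. In the Fourier basis it is the diagonal of $A_n[\mu]$. Hence, when it is invertible,
$$\operatorname{tr}\big(C_n[\mu]^{-1}A_n[\mu]\big)=n. \tag{2}$$

### 2.1 Comparison Of Windowed Matrices

For $N\ge1/2$ we have $P_N(\theta)\asymp N(1+N|\theta|)^{-2}$. For positive integers $M\ge N$ it follows that
$$F_N\lesssim P_N,\qquad P_N(\theta+\phi)\lesssim(1+N|\phi|)^2P_N(\theta),\qquad F_M*P_N\asymp P_N. \tag{3}$$
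For the upper bound in the last relation, use $P_M*P_N=P_{N'}$ with $N/2\le N'\le N$. For the lower bound, restrict the convolution to $|\phi|\le1/N$.

All our matrices will be compared with
$$B_n[\mu]=A_n[P_n*\mu],$$
which is $A_n[\mu]$ with its $k$th diagonal multiplied by $e^{-|k|/n}$. Given $v$ and $\theta$, put
$$s_k=\sum_{j<k}v_je^{ij\theta},\qquad s_*^2=\frac1n\sum_{k=1}^n|s_k|^2.$$

**Lemma 1** *For every $\mu$ and every $M\ge n$:*

*(a) $v^*B_n[\mu]v\asymp v^*A_n[F_n*\mu]v\asymp\int(|s_n|^2+s_*^2)\,d\mu$.*

*(b) $A_n[\mu]\lesssim B_n[\mu]$ and $C_n[\mu]\lesssim B_n[\mu]$.*

*(c) $B_n[F_M*\mu]\asymp B_n[\mu]\lesssim (M/n)A_n[F_M*\mu]$.*

**Proof:** By linearity we may take $\mu$ to be a unit mass at $\theta$. Then $v^*A_n[\mu]v=|s_n|^2$. Comparing coefficients gives
$$v^*A_n[F_n*\mu]v=\frac1n\sum_{k=1}^n\big(|s_k|^2+|s_n-s_k|^2\big),\qquad v^*C_n[\mu]v=\frac1n\sum_{k=1}^n|e^{in\theta}s_k+s_n-s_k|^2. \tag{4}$$
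Hence $A_n[\mu]$ and $C_n[\mu]$ are both at most $2A_n[F_n*\mu]$. By (3), this proves (b) and
$$|s_n|^2+s_*^2\le3v^*A_n[F_n*\mu]v\lesssim v^*B_n[\mu]v.$$

For the converse, let $\rho=e^{-1/n}$ and $a_t=\sum_{j\le t}\rho^{t-j}v_je^{ij\theta}$. Then $v^*B_n[\mu]v=(1-\rho^2)\sum_{t\ge0}|a_t|^2$. For $t<n$, summation by parts gives
$$a_t=s_{t+1}-(1-\rho)\sum_{k=1}^t\rho^{t-k}s_k,$$
so $|a_t|\le|s_{t+1}|+s_*$. For $t\ge n$ we have $a_t=\rho^{t-n+1}a_{n-1}$. Thus $v^*B_n[\mu]v\lesssim|s_n|^2+s_*^2$, proving (a).

Part (c) follows from (3), part (a), and the identity
$$A_n[F_M*\mu]=\Big(1-\frac nM\Big)A_n[\mu]+\frac nMA_n[F_n*\mu].\qquad\square \tag{5}$$

### 2.2 Construction Of The Autoregressive Preconditioner

We now construct a matrix that is comparable with $B_n[\mu]$ and has an explicit inverse. Let $d=\lceil n/K_0\rceil$, where $K_0$ is a sufficiently large absolute constant.

1. Evaluate $f=F_d*P_d*\mu$ at the points $\theta_j=2\pi j/d$.
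2. Compute the coefficients of
$$\ell(\theta)=\frac1d\sum_{j=0}^{d-1}F_d(\theta-\theta_j)\log f(\theta_j)=\sum_{|k|<d}\ell_ke^{ik\theta}.$$
3. Put $\Gamma(z)=\ell_0/2+\sum_{0<k<d}\ell_kz^k$. Compute the first $n$ Taylor coefficients of $\Phi=e^{-\Gamma}$.
4. Let $J=F_N^2/\int F_N^2$, with $N=\lceil n/2\rceil$, be the Jackson kernel. Put $q=J*\Phi$, a polynomial of degree less than $n$.

The preconditioner is the autoregressive covariance matrix
$$Q_n[\mu]=A_n[\,|q|^{-2}\,].$$
It depends only on $A_n[\mu]$, and continuously so. Steps 1, 2 and 4 need a fixed number of FFTs and $d$ logarithms. Step 3 takes $O(n\log n)$ operations by Brent's algorithm for the exponential of a power series [3].

Let $\mathcal L(a)$ be the lower triangular Toeplitz matrix with first column $(a_0,\dots,a_{n-1})^T$, and let $q^\sharp(z)=z^n\overline{q(1/\bar z)}$.

**Theorem 1** *For every $\mu$, the polynomial $q$ has no zeros in $|z|\le1$, and*
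$$Q_n[\mu]\asymp B_n[\mu],\qquad Q_n[\mu]^{-1}=\mathcal L(q)\mathcal L(q)^*-\mathcal L(q^\sharp)\mathcal L(q^\sharp)^*.$$
*Thus $Q_n[\mu]^{-1}$ can be set up and applied in $O(n\log n)$ operations.*

**Proof:** By (3), $f\asymp P_d*\mu>0$ and
$$|\log f(\theta-\phi)-\log f(\theta)|\le c+2\log(1+d|\phi|). \tag{6}$$
The weights $d^{-1}F_d(\theta-\theta_j)$ sum to one and are $O((1+d|\theta-\theta_j|)^{-2})$. Therefore $|\ell-\log f|\lesssim1$. In particular $\ell$ also satisfies (6), with another constant $c$.

The kernel $\Psi(\phi)=de^{id\phi}F_d(\phi)$ has $k$th Fourier coefficient $k$ for $0\le k\le d$, and zero for $k<0$. Hence, for $z=e^{i\theta}$,
$$|z\Gamma'(z)|=\Big|\int\Psi(\phi)\big(\ell(\theta-\phi)-\ell(\theta)\big)\frac{d\phi}{2\pi}\Big|\lesssim d.$$
We deduce that
$$\Big|\frac{\Phi(e^{i(\theta-\phi)})}{\Phi(e^{i\theta})}-1\Big|\lesssim d|\phi|.$$
For $d|\phi|\le1$ this follows from the bound on $\Gamma'$. For $d|\phi|>1$ it follows from $|\Phi|^2=e^{-\ell}$ and (6) for $\ell$.

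Since $J\ge0$, $\int J=1$ and $\int J(\phi)|\phi|\,d\phi\lesssim1/n$, we obtain $|q/\Phi-1|\le c_1d/n$ on the circle, with $c_1$ independent of $K_0$. Choose $K_0\ge\max(1,4c_1)$. If $d\ge2$, then $d\le2n/K_0$ and $|q/\Phi-1|\le1/2$. If $d=1$, then $q=\Phi$ is constant. By the maximum principle, $q$ has no zeros in the closed disc. On the circle,
$$|q|^{-2}\asymp e^\ell\asymp P_d*\mu\asymp P_n*\mu,$$
which gives $Q_n[\mu]\asymp B_n[\mu]$.

The expression for the inverse is the Gohberg–Semencul formula. To check it, fix $|\zeta|<1$ and consider
$$k_\zeta(z)=\frac{q(z)\overline{q(\zeta)}-q^\sharp(z)\overline{q^\sharp(\zeta)}}{1-z\bar\zeta}.$$
This is a polynomial of degree less than $n$. For $\deg v<n$ we have $\int v\,\overline{k_\zeta}\,|q|^{-2}=v(\zeta)$: the first term gives $v(\zeta)$ by Cauchy's formula, and the second has only negative frequencies. So the $(j,k)$ entry of $Q_n[\mu]^{-1}$ is the coefficient of $z^j\bar\zeta^k$ in $k_\zeta(z)$, as claimed. $\square$

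### 2.3 The Convergence Rate

We need two standard residual polynomials; compare [13] and [2, 19].

**Lemma 2** *Let $\lambda_1,\dots,\lambda_n\ge0$ and $k\ge1$. Suppose that either*

*(a) $\max\lambda_i\le\Lambda$ and $\kappa=\Lambda/(2k+1)^2$, or*

*(b) $\sum\lambda_i\le n$ and $\kappa=2n/k^3$.*

*Then there is a real polynomial $p$ of degree at most $k$ with $p(0)=1$, such that $|p(\lambda_i)|\le1$ and $\lambda_ip(\lambda_i)^2\le\kappa$ for all $i$.*

**Proof:** For (a), take
$$p(\Lambda\sin^2t)=\frac{\sin(2k+1)t}{(2k+1)\sin t}.$$
For (b), let $j=\lfloor k/2\rfloor$ and $\Lambda=n/(j+1)$. At most $j$ of the $\lambda_i$ exceed $\Lambda$. Multiply the polynomial of degree $k-j$ from (a) by the factors $1-\lambda/\lambda_i$ belonging to these. $\square$

The next theorem concerns $A_n[F_M*\mu]$, whose entries are the autocovariances multiplied by the Bartlett window $1-|k|/M$. This is the mean of the sample autocovariance matrix, denoted $A_n[g_E]$ in [15].

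**Theorem 2** *Let $\mu$ be arbitrary, $M\ge n$ and $A=A_n[F_M*\mu]$. Let $e_k$ be the $k$th PCG error for a system with matrix $A$ and any right hand side.*

*(a) With the preconditioner $C_n[F_M*\mu]$, we have $\|e_k\|_A^2\lesssim Mk^{-3}\|e_0\|_A^2$.*

*(b) With $Q_n[F_M*\mu]$, the preconditioned condition number is $O(M/n)$. Hence, for $0<\delta<1$, we have $\|e_k\|_A\le\delta\|e_0\|_A$ after $O(\sqrt{M/n}\,\log(2/\delta))$ iterations.*

*All constants are absolute.*

**Proof:** By Lemma 1 and Theorem 1, either preconditioner $S$ satisfies $S\lesssim(M/n)A$. In case (a), identity (2) and Lemma 2(b) give $\|e_k\|_A^2\le2nk^{-3}\|e_0\|_S^2$. In case (b) we also have $A\lesssim S$. $\square$

For $M=n$, part (b) gives a solver with cost $O(n\log n\log(2/\delta))$ that is uniform over all measures $\mu$.

## 3 Least Squares Solutions With Arbitrary Unknown Statistics

In this section $M\ge2n$ and $m=M/n$. The input is weakly stationary, with spectral measure $\mu\ne0$ normalized by
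$$\mathcal E\Big|\sum c_tx_t\Big|^2=\int\Big|\sum c_te^{-it\phi}\Big|^2d\mu(\phi),$$
where $\mathcal E$ denotes expectation. The normal matrix need not be close to its mean, so Theorem 2 cannot be applied to it directly.

### 3.1 Windowing Methods

Let $X(z)=\sum_{t=0}^{M-1}x_tz^t$. The vector $T_wv$ consists of the coefficients of $z^t$ in $X(z)v(z)$, for $t$ in the following ranges.

- (W1) *Correlation method:* $0\le t\le M+n-2$.
- (W2) *Covariance method:* $n-1\le t\le M-1$.
- (W3) *Pre-windowed method:* $0\le t\le M-1$.
- (W4) *Post-windowed method:* $n-1\le t\le M+n-2$.

Put $G_w=T_w^*T_w/M$, and let $g(\theta)=|X(e^{i\theta})|^2/M$ be the periodogram. Then
$$G_w\le G_1=A_n[g]\lesssim B_n[g],\qquad\mathcal Eg=F_M*\mu. \tag{7}$$
The preconditioner of [15] is $C_n[g]$. Both $C_n[g]$ and $Q_n[g]$ are positive definite unless all the data vanish. In that case $T_w=0$ and we define all errors to be zero.

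The substitution $x_t\mapsto\bar x_{M-1-t}$, $v_j\mapsto\bar v_{n-1-j}$ preserves $\mu$, $g$ and $|v(e^{i\theta})|$. It exchanges $\|T_3v\|_2$ and $\|T_4v\|_2$. The estimates below for (W4) therefore follow from those for (W3).

**Lemma 3** *For $w=1,3,4$, we have $\mathcal EB_n[g]\lesssim m\,\mathcal EG_w$.*

**Proof:** Row $t$ of $T_3v$ has mean square $\int|s_{\min(t+1,n)}|^2d\mu$. Thus
$$\mathcal E\|T_1v\|_2^2\ge\mathcal E\|T_3v\|_2^2=\int\big(ns_*^2+(M-n)|s_n|^2\big)d\mu\gtrsim n\,v^*B_n[\mu]v$$
by Lemma 1(a). By Lemma 1(c), $\mathcal EB_n[g]=B_n[F_M*\mu]\asymp B_n[\mu]$. $\square$

### 3.2 Probabilistic Analysis Of The Small Eigenvalues

Output noise excites all eigenvectors equally, so we must count the small eigenvalues. For this we make the following assumption.

**(B)** There is $\beta\ge1$ such that every finite linear combination $\xi=\sum c_tx_t$ with $\mathcal E|\xi|^2=1$ satisfies $\Pr\{|\xi|\le s\}\le\beta s$ for all $s>0$.

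Assumption (B) places no restriction on the spectrum. Every zero-mean Gaussian process satisfies it with $\beta=2/\sqrt\pi$, because the real or the imaginary part of $\xi$ has variance at least $1/2$.

Set
$$\alpha_1=\frac13,\qquad\alpha_3=\alpha_4=\frac13-\frac1{2m}\ge\frac1{12}.$$

**Theorem 3** *Assume* (B) *and let $w\in\{1,3,4\}$. Let $N_w(t)$ be the number of eigenvalues of $B_n[g]^{-1}G_w$ that are at most $t/m$. Then*
$$\mathcal EN_w(t)\lesssim\beta\,n\,t^{\alpha_w}\qquad\text{for all }t>0.$$

**Proof:** We may assume $t\le1$ and $w\in\{1,3\}$. Write $u=P_n*g$ and $B=A_n[u]=B_n[g]$. Put $\Lambda=1$ if $w=1$, and
$$\Lambda=\max\Big(1,\frac1{2m}\log\frac mt\Big)$$
if $w=3$. We pass to the circle of radius $r=e^{-\Lambda/n}$, and set $g_r(\theta)=|X(re^{i\theta})|^2/M$ and $v_r(z)=v(rz)$.

By Parseval's identity,
$$v_r^*A_n[g_r]v_r=\frac1M\sum_jr^{2j}|(T_1v)_j|^2.$$
This is at most $v^*G_1v$, and also at most $v^*G_3v+r^{2M}v^*G_1v$. For $w=3$ we have $r^{2M}\le t/m$. By (7), it follows in both cases that
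$$v_r^*A_n[g_r]v_r\lesssim(t/m)\,v^*Bv$$
for all $v$ in a subspace of dimension $N_w(t)$.

Let $s_k'$ and $s_*'$ be the quantities of §2.1 for $v_r$. Summation by parts gives $|s_k|\le e^\Lambda(|s_k'|+\Lambda s_*')$. Lemma 1(a) then gives $v^*Bv\lesssim\Lambda^2e^{2\Lambda}v_r^*Bv_r$. So $A_n[g_r]\le\eta B$ on a subspace of dimension $N_w(t)$, where
$$\eta=c\Lambda^2e^{2\Lambda}t/m.$$

Put $f=g_r+\eta u$. Then $A_n[f]^{-1}B$ has at least $N_w(t)$ eigenvalues that are at least $1/(2\eta)$. The Cauchy–Schwarz inequality gives $A_n[f]^{-1}\le A_n[1/f]$, and (3) gives $F_n*u\lesssim u$. Hence
$$N_w(t)\le2\eta\operatorname{tr}\big(A_n[1/f]A_n[u]\big)=2\eta n\int\frac{F_n*u}{f}\lesssim n\int\frac{\eta u}{g_r+\eta u}. \tag{8}$$

It remains to estimate the integrand at a single frequency. Since $r^M\le e^{-2}$ and $|1-re^{i\phi}|^2\le\Lambda^2(n^{-2}+|\phi|^2)$,
$$\mathcal Eg_r(\theta)=\frac1M\int\frac{|1-r^Me^{iM(\theta-\phi)}|^2}{|1-re^{i(\theta-\phi)}|^2}\,d\mu(\phi)\gtrsim\frac{(P_n*\mu)(\theta)}{m\Lambda^2}\gtrsim\frac{\mathcal Eu(\theta)}{m\Lambda^2}.$$
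Because $m^{1/m}$ is bounded, our choice of $\Lambda$ gives
$$\eta\,\frac{\mathcal Eu}{\mathcal Eg_r}\lesssim\Lambda^4e^{2\Lambda}t\lesssim e^{3\Lambda}t\lesssim t^{3\alpha_w}.$$
By (B), the event $g_r(\theta)\le t^{2\alpha_w}\mathcal Eg_r(\theta)$ has probability at most $\beta t^{\alpha_w}$. On this event the last integrand in (8) is at most one. Outside it, the integrand is at most $ct^{\alpha_w}u/\mathcal Eu$. Taking expectations in (8) proves the theorem. $\square$

### 3.3 The Convergence Rate

We consider the FIR model
$$y=T_wh+\varepsilon,\qquad\mathcal E(\varepsilon\mid x)=0,\qquad\mathcal E(\varepsilon\varepsilon^*\mid x)=\sigma^2I, \tag{9}$$
where $h\in\mathbb C^n$ is any deterministic filter. For example, with (W3) this describes a system that is at rest until time zero.

Let $b_k$ be the $k$th PCG iterate for the normal equations, with $b_0=0$, and let $\hat b$ be a least squares solution. The error is the excess squared residual
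$$\Delta_k=\|y-T_wb_k\|_2^2-\|y-T_w\hat b\|_2^2=\|T_w(b_k-\hat b)\|_2^2.$$

**Theorem 4** *Let $M\ge2n$, $w\in\{1,3,4\}$ and $k\ge1$, and assume* (9). *Put $t=M/k^3$ for the preconditioner $C_n[g]$, and $t=M/(nk^2)$ for $Q_n[g]$.*

*(a) If $\sigma=0$, then for every weakly stationary input,*
$$\mathcal E\Delta_k\lesssim t\,\mathcal E\|T_wh\|_2^2.$$

*(b) If the input satisfies* (B), *then for every $\sigma$,*
$$\mathcal E\Delta_k\lesssim t\,\mathcal E\|T_wh\|_2^2+\beta\,t^{\alpha_w}n\sigma^2.$$

**Proof:** Let $S$ be the preconditioner and let $\lambda_i$ be the eigenvalues of $S^{-1}G_w$. In both cases $S\lesssim B_n[g]$. For $S=C_n[g]$, (2) and (7) give $\sum\lambda_i\le n$. For $S=Q_n[g]$, (7) and Theorem 1 give $\lambda_i\lesssim1$. So Lemma 2 supplies a polynomial $p$, depending only on the input, with $\kappa\lesssim t/m$.

Let $H=T_wS^{-1}T_w^*/M$, and let $\Pi$ be the orthogonal projector onto the range of $T_w$. The minimizing property of PCG gives $\Delta_k\le\|p(H)\Pi y\|_2^2$. Therefore
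$$\mathcal E(\Delta_k\mid x)\le\|p(H)T_wh\|_2^2+\sigma^2\sum_{\lambda_i>0}p(\lambda_i)^2\le\kappa M\,h^*Sh+\sigma^2\sum_{\lambda_i>0}\min\Big(1,\frac\kappa{\lambda_i}\Big).$$
By Lemma 3, the first term has expectation $O(t\,\mathcal E\|T_wh\|_2^2)$. This proves (a).

Since $S\lesssim B_n[g]$, the min-max principle bounds the last sum by
$$\int_0^1\#\{i:\lambda_i\le\kappa/s\}\,ds\le\int_0^1N_w(ct/s)\,ds.$$
Theorem 3 and $\alpha_w\le1/3$ now give (b). $\square$

**Corollary 1** *Assume the hypotheses of either part of Theorem 4, and fix $\delta>0$. Then $\mathcal E\Delta_k\le\delta\,\mathcal E\Delta_0$ after $O(M^{1/3})$ iterations with $C_n[g]$, and after $O(\sqrt{M/n})$ iterations with $Q_n[g]$. With $Q_n[g]$ the total cost is $O(M\log n)$. The constants depend only on $\delta$ and, if $\sigma>0$, on $\beta$.*

**Proof:** Under (B), $x_0x_{M-1}\ne0$ almost surely, so $T_w$ has rank $n$. Thus in both cases $\mathcal E\Delta_0=\mathcal E\|T_wh\|_2^2+n\sigma^2$, and the iteration counts follow. As in [15], forming $A_n[g]$ and $T_w^*y$ costs $O(M\log n)$, and a product with $G_w$ costs $O(n\log n)$. By Theorem 1, so does a product with $Q_n[g]^{-1}$. Finally, $n\sqrt{M/n}\le M$. $\square$

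## 4 Worst Case Examples

### 4.1 Two Interlaced Line Spectra

The exponent $1/3$ came from a trace bound alone. To show that it cannot be lowered, we construct a preconditioned matrix whose eigenvalues are spread like Chebyshev points near zero. Call a set *$\delta$-dense* in an interval if every point of the interval is within $\delta$ of the set.

**Lemma 4** *Let $n=KL$ with $K$ and $L$ even and $K\ge4$. There is a measure $\mu$ supported on $\{e^{in\theta}=-1\}$ such that the square roots of the eigenvalues of $C_n[\mu]^{-1}A_n[\mu]$ are $O(\sqrt K/L)$-dense in $[0,\sqrt{K/2}]$.*

**Proof:** Let $\gamma=e^{2\pi i/L}$ and $\langle j\rangle=1+\operatorname{dist}(j,L\mathbb Z)$. For $j$ modulo $L$, put
$$\eta_j=e^{i\pi/n}\gamma^j,\qquad\eta_j'=e^{i\pi/L}\eta_j,\qquad\Omega_j=\{\eta_je^{it}:-\pi/L<t\le\pi/L\}.$$
Give these $2L$ points the weights
$$W(\eta_j)=\chi_j:=\big(\langle j\rangle/\langle L/2\rangle\big)^4,\qquad W(\eta_j')=1,$$
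and let $\mu$ have mass $W(\eta)/n$ at each of them. With $A=A_n[\mu]$ and $C=C_n[\mu]$, we have
$$v^*Av=\frac1n\sum_\eta W(\eta)|v(\eta)|^2,\qquad v^*Cv=\frac1n\sum_{\zeta^n=1}D(\zeta)|v(\zeta)|^2,\qquad D(\zeta)=\sum_\eta\frac{4W(\eta)}{n^2|\zeta-\eta|^2}. \tag{10}$$

*Step 1: the weights vary slowly.* The nearest point $\eta_j'$ gives $D\gtrsim K^{-2}$. For $\zeta\in\Omega_l$,
$$D(\gamma^{\pm1}\zeta)-D(\zeta)=\sum_j\frac{4(\chi_{j\pm1}-\chi_j)}{n^2|\zeta-\eta_j|^2},\qquad|\chi_{j\pm1}-\chi_j|\lesssim\frac{\chi_j}{\langle j\rangle}\lesssim\frac1L.$$
The term $j=l$ is $O(D(\zeta)/\langle l\rangle)$. The other terms sum to $O(L^{-1}K^{-2})$. Hence both $f=W$ and $f=D$ satisfy, on their respective nodes,
$$f(\gamma^{\pm1}z)\le(1+c/\langle l\rangle)f(z),\qquad z\in\Omega_l. \tag{11}$$

Let $f^{(j)}$ be the function that agrees with $f$ on $\Omega_j$ and is invariant under $z\mapsto\gamma z$. If $z$ lies in an arc at cyclic distance $s$ from $\Omega_j$, then
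$$\max\big(f/f^{(j)},\,f^{(j)}/f\big)(z)\le1+c's^a/\langle j\rangle \tag{12}$$
for an absolute integer $a\ge1$. Indeed, the left side is at most a product of $s$ factors from (11). If $s\le\langle j\rangle/2$, each factor is at most $1+2c/\langle j\rangle$. If $s>\langle j\rangle/2$, the product is $O(s^{2c})=O(s^{2c+1}/\langle j\rangle)$, since each value of $\langle l\rangle$ occurs at most twice.

*Step 2: the periodic problems.* Define $A^{(j)}$ and $C^{(j)}$ by the quadratic forms in (10), with weights $W^{(j)}$ and $D^{(j)}$. Write $v(z)=\sum_{b=0}^{L-1}z^b\psi_b(z^L)$ with $\deg\psi_b<K$. Summing over the orbits of $z\mapsto\gamma z$ gives
$$v^*A^{(j)}v=\sum_b\mathfrak a_j(\psi_b),\qquad v^*C^{(j)}v=\sum_b\mathfrak c_j(\psi_b),$$
where, with $\omega=e^{i\pi/K}$,
$$\mathfrak a_j(\psi)=\frac{\chi_j|\psi(\omega)|^2+|\psi(-\omega)|^2}K,\qquad\mathfrak c_j(\psi)=\frac1K\sum_{\zeta\in\Omega_j,\ \zeta^n=1}D(\zeta)|\psi(\zeta^L)|^2.$$
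Let $\lambda_j>0$ be the second largest eigenvalue of $\mathfrak a_j$ relative to $\mathfrak c_j$. We claim that
$$\lambda_j\lesssim K\langle j\rangle^2/L^2,\qquad\lambda_{L/2}\ge K/2. \tag{13}$$

The $n$th roots of unity in $\Omega_j$ are $\zeta=\eta_je^{2\pi is/n}$, with $s\in\mathbb Z+\frac12$ and $|s|<K/2$. For these, $K|\omega-\zeta^L|\asymp|s|$ and $D(\zeta)\gtrsim\chi_js^{-2}+K^{-2}$. Restrict the forms to the hyperplane $\psi(-\omega)=0$, and express $\psi(\omega)$ by interpolation at the $K$th roots of unity $\zeta^L$. The Cauchy–Schwarz inequality gives
$$\lambda_j\le\sum_\zeta\frac{4\chi_j}{K^2|\omega-\zeta^L|^2D(\zeta)}\lesssim\sum_{s\in\mathbb Z+1/2}\frac{K^2\chi_j}{K^2\chi_j+s^2}\lesssim K\sqrt{\chi_j}.$$
This is the first claim.

For the second, replace all $\chi_j$ by one. This leaves $\mathfrak a_{L/2}$ unchanged and increases $D$. The new weights are invariant under rotation by $\pi/L$. The same decomposition, with $2L$ in place of $L$, splits the new pair $(A,C)$ into $2L$ identical pairs whose first member has rank one. By (2), every nonzero eigenvalue of the new pair equals $n/(2L)=K/2$. This proves (13).

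By (11) and the min-max principle, $\lambda_{j+1}/\lambda_j=1+O(1/\langle j\rangle)$. Thus the sequence $\sqrt{\lambda_0},\dots,\sqrt{\lambda_{L/2}}$ starts at $O(\sqrt K/L)$, has steps $O(\sqrt K/L)$, and ends at or above $\sqrt{K/2}$. It suffices to find a singular value of $Y=A^{1/2}C^{-1/2}$ within $O(\sqrt K/L)$ of each $\sqrt{\lambda_j}$.

*Step 3: localization.* Let $\psi$ be an eigenvector for $\lambda_j$. With $N=\lceil L/(a+1)\rceil$, put
$$\varphi(z)=\Big(\frac1N\sum_{t=0}^{N-1}(\bar\eta_jz)^t\Big)^{a+1},\qquad v(z)=\varphi(z)\psi(z^L).$$
Since $\deg\varphi<L$, we have $A^{(j)}v=\lambda_jC^{(j)}v$. Scale $\psi$ so that $v^*C^{(j)}v=1$.

On each orbit, $\sum|\varphi|^2=L\|\varphi\|_2^2\ge|\varphi(\eta_j)|^2=1$. On an arc at distance $s$ from $\Omega_j$, we have $|\varphi|\lesssim(1+s)^{-a-1}$. Summing orbit by orbit and using (12), we get
$$\sum_z\frac{(f-f^{(j)})^2}{f}|v|^2\lesssim\langle j\rangle^{-2}\sum_zf^{(j)}|v|^2,\qquad f=W,D. \tag{14}$$

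The matrices $A$ and $A^{(j)}$ are diagonal in a common orthonormal basis and have the same range. The same holds for $C$ and $C^{(j)}$. Let $A^+$ be the pseudoinverse, and put
$$\xi=C^{1/2}v,\qquad\xi'=\lambda_j^{-1/2}(A^+)^{1/2}A^{(j)}v.$$
Then
$$Y\xi-\sqrt{\lambda_j}\,\xi'=(A^+)^{1/2}(A-A^{(j)})v,\qquad Y^*\xi'-\sqrt{\lambda_j}\,\xi=\sqrt{\lambda_j}\,C^{-1/2}(C^{(j)}-C)v.$$
By (14) and (13), both vectors have norm $O(\sqrt{\lambda_j}/\langle j\rangle)=O(\sqrt K/L)$. Also
$$1=\|\xi\|_2^2+\xi^*C^{-1/2}(C^{(j)}-C)v\le\|\xi\|_2^2+c\|\xi\|_2,$$
so $\|\xi\|_2\gtrsim1$. Hence the Hermitian matrix $\begin{bmatrix}0&Y^*\\Y&0\end{bmatrix}$ has an eigenvalue within $O(\sqrt K/L)$ of $\sqrt{\lambda_j}$. Its absolute value is the required singular value. $\square$

### 4.2 Sharpness Of The Cube Root

We first treat known statistics and then transfer the example to sampled data.

**Theorem 5** *There is an absolute constant $c>0$ with the following properties. Let $n$ be a power of two.*

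*(a) For every $M\ge n$, there are a measure and a nonzero right hand side for which the errors in Theorem 2(a) satisfy*
$$\|e_k\|_A\ge\tfrac12\|e_0\|_A\qquad\text{for all }k\le c\min(n,M^{1/3}).$$

*(b) For every $M\ge8n$, there are a bounded, strictly stationary, complex input and a filter $h$ such that, with $\sigma=0$, the preconditioner $C_n[g]$ and any of the four windows,*
$$\mathcal E\Delta_k\ge c\,\mathcal E\Delta_0>0\qquad\text{for all }k\le c\min(n,M^{1/3}).$$

**Proof:** (a) By decreasing $c$, we may assume that $\min(n,M^{1/3})$ is large. Let $L$ be the largest power of two not exceeding $\min(n/4,M^{1/3})$. Put $K=n/L$ and take $\mu$ from Lemma 4.

Since $e^{in\theta}=-1$ on the support of $\mu$, the parallelogram law in (4) gives $A_n[F_n*\mu]=\frac12(A_n[\mu]+C_n[\mu])$. By (5), with $\tau=n/(2M)$,
$$A_n[F_M*\mu]=(1-\tau)A_n[\mu]+\tau C_n[\mu],\qquad C_n[F_M*\mu]=C_n[\mu].$$
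So each eigenvalue $\lambda$ in Lemma 4 becomes $\tau+(1-\tau)\lambda$. As $\tau\le\min(1/2,K/L^2)$, the square roots of the new eigenvalues are $O(\sqrt K/L)$-dense in $[0,\sqrt K/2]$.

Let $k\ge1$, and let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. Consider
$$\phi(t)=p\big(\tfrac K4\sin^2t\big)\cos^{2k}t.$$
This is an even trigonometric polynomial of period $\pi$ and degree at most $4k$. It has $\phi(0)=1$ and a zero of order at least $2k$ at $\pi/2$. Taylor's theorem and Bernstein's inequality give
$$|\phi(\pi/2-s)|\le\frac{(4ks)^{2k}}{(2k)!}\|\phi\|_\infty\le(2es)^{2k}\|\phi\|_\infty.$$
Hence $|\phi|$ attains its maximum at some $t_0\in[0,\pi/2-1/6]$. By density, there is an eigenvalue $\lambda=\frac K4\sin^2t_1$ with $|t_1-t_0|\le c_2/L$. Bernstein's inequality now gives
$$|p(\lambda)|\ge|\phi(t_1)|\ge(1-4kc_2/L)\|\phi\|_\infty\ge\tfrac12\qquad\text{if }k\le L/(8c_2).$$

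By a theorem of Greenbaum [10], for each $k$ there is an initial error for which $\|e_k\|_A/\|e_0\|_A=\min_p\max_\lambda|p(\lambda)|$. Apply this with $k=\lfloor L/(8c_2)\rfloor$. The errors are nonincreasing, so the same initial error serves for all smaller $k$.

(b) Let $M'=\lfloor M/2\rfloor$. Take $\mu$ and the initial error $h$ from (a) for $M'$, and put $A=A_n[F_{M'}*\mu]$. By the Fejér–Riesz theorem, $F_{M'}*\mu=|Z(e^{i\theta})|^2$ for a polynomial $Z$ of degree less than $M'$. Pad its coefficients with zeros to length $2M$ and repeat them periodically. Apply a uniform random shift and an independent random sign. This defines the input.

Consider the event that a copy of the coefficients begins at a position $s$ with
$$n-1\le s\le M-M'-n+1.$$
Its probability is at least $1/8$. On it, $X=\pm z^sZ$, so $T_w^*T_w=A$ for all four windows and $C_n[g]=C_n[F_{M'}*\mu]/M$. By (a), $\mathcal E\Delta_k\ge h^*Ah/32$ in the stated range of $k$.

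It remains to bound $\mathcal E\Delta_0$. The spectral measure $\nu$ of the input satisfies $A_n[\nu]=A/(2M)$, and hence $B_n[\nu]=B_n[F_{M'}*\mu]/(2M)$. By (5), (7) and Lemma 1,
$$\mathcal ET_w^*T_w\le MA_n[F_M*\nu]\lesssim A+\frac nMB_n[F_{M'}*\mu]\lesssim A.$$
Thus $\mathcal E\Delta_0\lesssim h^*Ah$. $\square$

### 4.3 The Covariance Method

The exclusion of (W2) from Theorem 4 is necessary.

**Theorem 6** *Let $M\ge2n$ and $\delta>0$. There are a stationary complex Gaussian input and a filter $h$ such that, with $w=2$, $\sigma=0$ and either preconditioner $C_n[g]$ or $Q_n[g]$,*
$$\mathcal E\Delta_k\ge\Big(1-\frac kn-\delta\Big)\mathcal E\Delta_0,\qquad0\le k\le n.$$

**Proof:** Let $N=M-n+1$ and $\theta_j=2\pi j/N$. Let $\xi_0,\dots,\xi_{n-1}$ be independent standard circular complex Gaussians. For $\rho>0$, define the input and the filter by
$$x_t=\sum_{j=0}^{n-1}\rho^j\xi_je^{-it\theta_j},\qquad h(e^{i\theta_j})=\rho^{-j}\quad(0\le j<n).$$
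The $n$ exponentials are orthogonal over the $N$ rows of $T_2$. In the resulting orthonormal basis, $y=\sqrt N\,\xi$. Thus $\mathcal E\Delta_0=Nn$.

Fix $\xi$ with no zero entry and let $\rho\to0$. Constants in the rest of the proof may depend on $\xi$, $n$ and $M$. The data tend to a nonzero limit, so the preconditioner $S$ tends to a positive definite matrix. In the same basis, therefore,
$$H=T_2S^{-1}T_2^*/M\asymp\operatorname{diag}(1,\rho^2,\dots,\rho^{2n-2}).$$
Its eigenvalues satisfy $\lambda_j\asymp\rho^{2j}$. Applying this comparison and its inverse to a unit eigenvector $u_j$ shows that all entries of $u_j$ except the $j$th tend to zero. Hence $|u_j^*y|^2\to N|\xi_j|^2$.

Let $p$ be the $k$th residual polynomial of PCG. Since
$$\Delta_k=\sum_jp(\lambda_j)^2|u_j^*y|^2\le\|y\|_2^2,$$
the values $p(\lambda_j)$ stay bounded. Interpolate $p$ at $0,\lambda_0,\dots,\lambda_{k-1}$, and evaluate at $\lambda_j$ with $j\ge k$. The Lagrange polynomial of the node $0$ tends to one there. That of the node $\lambda_i$ is $O(\lambda_j/\lambda_i)$ and tends to zero. So $p(\lambda_j)\to1$, and
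$$\liminf_{\rho\to0}\Delta_k\ge N\sum_{j\ge k}|\xi_j|^2.$$
Fatou's lemma gives the result for sufficiently small $\rho$. $\square$

## 5 Concluding Remarks

Under the assumptions of [15], the four windowing methods obey the same convergence theorem. For arbitrary spectra they differ: the three that keep an edge of the record admit uniform bounds, and the covariance method does not. For those three, and under the hypotheses of Corollary 1, the autoregressive preconditioner reaches a fixed accuracy in $O(n\log n)$ operations from $O(n)$ samples. Ng and Chan observed this cost numerically for white noise and low order autoregressive inputs. Theorem 5 shows that their circulant cannot achieve it for all stationary inputs.

We do not know whether the exponent $1/3$ is attained by a Gaussian input with the correlation window. Theorem 4 also does not cover the sample Yule–Walker equations, whose right hand side is not of the form (9). The behavior of the new preconditioner in floating point arithmetic remains to be studied.
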